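# Fluctuations of the Generalization Error below the Stability Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization error of L2-regularized classification is shown to obey a Bernstein inequality around its mean, with its true variance and a remainder which can be polynomially smaller than the uniform stability $1/(\lambda n)$. For the hinge loss and all $\lambda\ge 1/n$ the optimal remainder has order $\min\{\lambda^{-1}n^{-1},\lambda^{-2/3}n^{-5/6}\}$. Smooth losses also admit an improvement on the stability scale, while some convex Lipschitz losses admit none.

**Keywords:** generalization, stability, concentration, Bernstein inequality, support vector machines

## 1. Introduction and Main Results

Let $H$ be a real separable Hilbert space with unit ball $\mathbb B$, and let $\mathbf x=(x_1,\dots,x_n)$ be an iid sample from a law $\mu$ on $\mathbb B$, with the labels absorbed in the vectors. We consider the classifier

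$$g(\mathbf x)=\arg\min_{w\in H}\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle)+\lambda\|w\|^2,\tag{1}$$

where $0<\lambda<1$ and $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=1$. Its generalization error is

$$\Delta(\mathbf x)=E_{x\sim\mu}\,\ell(\langle x,g(\mathbf x)\rangle)-\frac1n\sum_i\ell(\langle x_i,g(\mathbf x)\rangle).$$

All margins $\langle x,g(\mathbf x)\rangle$ lie in $T=[-\lambda^{-1/2},\lambda^{-1/2}]$. Let $c\ge1$ be a Lipschitz constant of $\ell$ on $T$. By Bousquet and Elisseeff (2002) the algorithm has uniform stability

$$\gamma=\frac{c^2}{\lambda n},$$

so that $E\Delta\le\gamma$. We ask how far $\Delta$ can stray from its mean. Write $\sigma^2(\Delta)$ for its variance. We say that *Bernstein's inequality holds with remainder $r$* if, for either sign and every $\delta\in(0,1/e)$, with probability at least $1-\delta$

$$\pm(\Delta-E\Delta)\le\sqrt{2\sigma^2(\Delta)\ln(1/\delta)}+r\ln(1/\delta).\tag{2}$$

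Our starting point is the main result of Maurer (2017).

**Theorem 1 (Maurer)** *Let $\ell\in C^3(\mathbb R)$, let $c',c'',c'''$ be the suprema of $|\ell'|,|\ell''|,|\ell'''|$ on $T$, and put $m=\max\{1,c',c''\}$. For $\delta\in(0,1/e)$, with probability at least $1-\delta$*

$$\Delta\le\frac{2m^2}{\lambda^{3/2}n}+\sqrt{2\sigma^2(\Delta)\ln(1/\delta)}+\Big(\frac{68}{\lambda^3}+\frac{24c'''}{\lambda^4}\Big)\frac{m^3\ln(1/\delta)}{n}.$$

The first term bounds $E\Delta$, and the other two come from the upper half of (2). Maurer asked for a better dependence on $\lambda$ and for weaker smoothness assumptions, since the hinge loss $\ell(s)=(1-s)_+$ is excluded. Maurer and Pontil (2018) added variance estimation and normal approximation under the same assumptions.

The general theory of stability has advanced since then. After work of Feldman and Vondrák (2019), Bousquet et al. (2020) and Klochkov and Zhivotovskiy (2021), Nguyen-Cung and Nguyen (2026a,b) showed that the generalization error of any $\gamma$-stable algorithm differs from an iid average by $O(p\gamma)$ in $L_p$. This leads to (2) with $r=O(\gamma)$. For the algorithm (1), so does the localization method of Sridharan et al. (2008). The term $\gamma\ln(1/\delta)$ is optimal for stable algorithms in general (Dewasurendra (2026), Nguyen-Cung and Nguyen (2026b)).

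We show that for the usual classification losses the remainder is of smaller order than $\gamma$. Put

$$\rho=\gamma^{2/3}n^{-1/6},$$

and note that $\rho<\gamma$ exactly when $\gamma>n^{-1/2}$. Throughout, $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

**Theorem 2** *We have $0\le E\Delta\le\gamma$, and Bernstein's inequality (2) holds with each of the following remainders.*

*(i) For every convex loss, $r=22\gamma$.*

*(ii) For the hinge loss (with $c=1$) and $\lambda\ge1/n$,*
$$r=C\rho=C\lambda^{-2/3}n^{-5/6}.$$

*(iii) If $\ell$ is differentiable, $\ell'$ is $\beta$-Lipschitz on $T$ and $\gamma\le1$,*
$$r=C(\rho+\omega),\qquad\text{where }\ \omega=\gamma\sqrt{\frac{\beta\ln^3(2n)}{\lambda n}}.$$

The theorem has the following limitations.

1. Part (i) implies Theorem 1, constants included, but its order follows from the work just cited. The new assertions are (ii) and (iii), whose constants we have not computed.

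2. Part (iii) is not claimed to be optimal. For the logistic loss it improves on $\gamma$ when $n^{-1}\ln^3n\ll\lambda\ll n^{-1/2}$, which leaves out $\lambda=1/n$. For the square loss $c$ grows like $\lambda^{-1/2}$, and methods specific to least squares are preferable.

3. Both $E\Delta$ and $\sigma^2(\Delta)$ depend on $\mu$. The theorem locates $\Delta$ to a precision finer than $\gamma$, but $E\Delta$ itself may be of order $\gamma$.

The gain is visible in the following table of the orders of $r$.

| | $\lambda=n^{-1/2}$ | $\lambda=n^{-3/4}$ | $\lambda=n^{-1}$ |
|---|---|---|---|
| Theorem 1, logistic loss | $n$ | $n^2$ | $n^3$ |
| Uniform stability | $n^{-1/2}$ | $n^{-1/4}$ | $1$ |
| Theorem 2, logistic loss | $n^{-1/2}$ | $n^{-1/3}$ | $1$ |
| Theorem 2, hinge loss | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/6}$ |

The last entry concerns the support vector machine with a fixed cost parameter, where bounds from uniform stability do not tend to zero. For the hinge loss we will also see that $\sigma(\Delta)\lesssim n^{-1/6}$. Hence, for every $\lambda\ge1/n$, every dimension and every distribution, with probability at least $1-2\delta$

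$$|\Delta-E\Delta|\lesssim n^{-1/6}\ln(1/\delta).\tag{3}$$

The generalization error is therefore asymptotically deterministic even when it does not vanish.

Theorem 1 rests on second differences in two sample points. We use a different second-order property. Move the empirical measure along a straight line towards $\mu$. The optimal value in (1) is concave along this line, and its initial slope is exactly $\Delta$. We show that the slope changes by only $O(\varepsilon\gamma)$ over a suitable distance $\varepsilon$. Then $\Delta$ is close to a difference quotient of optimal values, and this quotient is well concentrated.

The next result shows that the exponents in (ii) are exact, and that convexity and the Lipschitz property alone give nothing better than (i).

**Theorem 3** *Let $H$ be infinite dimensional and $\delta=e^{-10}$. There are absolute constants $\kappa>0$ and $n_0$ with the following property. In each of the two cases below, for all $n\ge n_0$ and $1/n\le\lambda<1$, there is a finitely supported $\mu$ such that with probability greater than $\delta$*

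$$\Delta-E\Delta>\sqrt{2\sigma^2(\Delta)\ln(1/\delta)}+\kappa r\ln(1/\delta).$$

*(i) $\ell$ is the hinge loss, $c=1$ and $r=\min\{\gamma,\rho\}$.*

*(ii) $\ell(s)=\max\{1-s,\,1-s/2,\,0\}$, $c=1$ and $r=\gamma$.*

Concentration of excess risks at a scale below their size has been studied by Boucheron and Massart (2011) for the empirical excess risk, by Chatterjee (2014) for Gaussian least squares, and by van de Geer and Wainwright (2017) under curvature conditions on the risk. Theorem 2 makes no assumption on $\mu$ beyond its support. Passing from a concentrated concave function to its slope is a familiar device in statistical mechanics, and is related to the arguments in the last two papers. Our treatment of the hinge loss borrows a counting identity from Campi and Garatti (2018, 2023), and that of smooth losses adapts the chaining argument of Srebro et al. (2010).

Section 2 proves both theorems, except for one estimate for smooth losses, which is given in Appendix A. Appendix B lists the notation.

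## 2. Proofs

Write $\nu f=\int f\,d\nu$, $\ell_w(x)=\ell(\langle x,w\rangle)$ and $W=\{w:\|w\|\le\lambda^{-1/2}\}$. The empirical measure is $\hat\mu$, and $\|\cdot\|_p$ is the $L_p$-norm of a random variable. We use three known results.

**Theorem 4** *(i) Let $f$ be a bounded measurable function of $\mathbf x$. Let $\mathbf x^{k,y}$ be $\mathbf x$ with $x_k$ replaced by $y$, and $Q=\sum_kE_{y\sim\mu}(f(\mathbf x^{k,y})-f(\mathbf x))^2$. Then $\|f-Ef\|_p\lesssim\sqrt{p\|Q\|_{p/2}}$ for $p\ge2$.*

*(ii) For fixed $w'\in W$, $d,t>0$ and either sign, with probability at least $1-e^{-t}$*
$$\sup_{w\in W,\ \|w-w'\|\le d}\pm(\mu-\hat\mu)(\ell_w-\ell_{w'})\le cd\,(2+\sqrt{2t})/\sqrt n .$$

*(iii) For $t\ge1$, a sum of at most $n$ independent centered vectors of norm at most $2$ in $H$ has norm at most $C\sqrt{nt}$ with probability at least $1-e^{-t}$.*

Part (i) follows from Theorem 2 of Boucheron et al. (2005). Part (ii) is the usual combination of symmetrization, contraction and the bounded difference inequality (see Bartlett and Mendelson (2002)). Part (iii) is Hoeffding's inequality in Hilbert space (see Boucheron et al. (2013)).

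**The interpolation.** For a probability measure $\nu$ on $\mathbb B$ let $F_\nu(w)=\nu\ell_w+\lambda\|w\|^2$, with minimum $V(\nu)$ and minimizer $g_\nu$. Comparison with $w=0$ gives $g_\nu\in W$ and $\nu\ell_{g_\nu}\le1$. Strong convexity gives $F_\nu(w)\ge V(\nu)+\lambda\|w-g_\nu\|^2$. Applying this to two measures, with $g=g_\nu$ and $g'=g_{\nu'}$, we obtain

$$(\nu'-\nu)\ell_{g'}+\lambda\|g-g'\|^2\le V(\nu')-V(\nu)\le(\nu'-\nu)\ell_g-\lambda\|g-g'\|^2.\tag{4}$$

Suppose $\nu'$ arises from $\nu$ by moving a mass of at most $1/n$ from one point to another. Then (4) gives $2\lambda\|g-g'\|^2\le(\nu'-\nu)(\ell_g-\ell_{g'})\le2c\|g-g'\|/n$, whence

$$c\|g-g'\|\le\gamma,\qquad|V(\nu')-V(\nu)-(\nu'-\nu)\ell_g|\le2\gamma/n.\tag{5}$$

In particular $E\Delta=E[\ell_{g(\mathbf x)}(y)-\ell_{g(\mathbf x^{1,y})}(y)]\le\gamma$, where $y\sim\mu$ is independent of $\mathbf x$.

For $\tau\in[0,1]$ define

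$$\mu_\tau=(1-\tau)\hat\mu+\tau\mu,\qquad w_\tau=g_{\mu_\tau},\qquad\Delta_\tau=(\mu-\hat\mu)\ell_{w_\tau}.$$

Thus $\Delta_0=\Delta$. The vector $w_1$ is deterministic, so $\Delta_1$ is a centered iid average. By (4), for $\tau<\tau'$,

$$2\lambda\|w_\tau-w_{\tau'}\|^2\le(\tau'-\tau)(\Delta_\tau-\Delta_{\tau'}).\tag{6}$$

So $\Delta_\tau$ is non-increasing in $\tau$, and $R:=\Delta_0-\Delta_1$ satisfies $R\ge0$ and $ER=E\Delta$. This proves the first assertion of Theorem 2. The next lemma is a form of the localization argument of Sridharan et al. (2008).

**Lemma 5** *For $t>0$, with probability at least $1-e^{-t}$ we have $R\le\gamma(4+2t)$. In particular $\|R\|_p\lesssim\gamma p$ for $p\ge1$.*

**Proof** Take $d>d_0:=c(2+\sqrt{2t})/(2\lambda\sqrt n)$, and work on the event of Theorem 4 (ii) with $w'=w_1$ and the positive sign. Suppose that $\|w_0-w_1\|>d$, and let $w$ be the point of the segment $[w_1,w_0]$ at distance $d$ from $w_1$.

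We have $F_\mu(w)-F_\mu(w_1)\ge\lambda d^2$. Since $w$ minimizes $F_{\hat\mu}$ on $[w_1,w]$, also $F_{\hat\mu}(w_1)-F_{\hat\mu}(w)\ge\lambda d^2$. Adding these gives $2\lambda d^2\le(\mu-\hat\mu)(\ell_w-\ell_{w_1})\le2\lambda dd_0$, a contradiction.

Hence $\|w_0-w_1\|\le d$, and so $R\le2\lambda dd_0$. Let $d\downarrow d_0$ and use $2\lambda d_0^2\le\gamma(4+2t)$. ■

The following lemma reduces Theorem 2 to the concentration of $X:=R-ER$.

**Lemma 6** *If $A>0$ and $Ee^{\pm X/A}\le e^2$ for both signs, then (2) holds with $r=\sqrt2\|X\|_2+3A+\sqrt{\gamma/n}$.*

**Proof** Let $t=\ln(1/\delta)\ge1$, $\sigma_1=\sigma(\Delta_1)$ and $b=\sqrt{\gamma/n}$. The range of $\ell_{w_1}$ has length at most $2c\lambda^{-1/2}=2\sqrt{\gamma n}$. Bernstein's bound for moment generating functions therefore gives
$$a\ln Ee^{\pm\Delta_1/a}\le\frac{\sigma_1^2}{2(a-b)}\qquad\text{for }a>b.$$
We have $\Delta-E\Delta=\Delta_1+X$, and by Hölder's inequality
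$$(a+A)\ln Ee^{\pm(\Delta_1+X)/(a+A)}\le a\ln Ee^{\pm\Delta_1/a}+A\ln Ee^{\pm X/A}.$$
By Markov's inequality, with probability at least $1-e^{-t}$,
$$\pm(\Delta-E\Delta)\le\frac{\sigma_1^2}{2(a-b)}+at+A(t+2).$$
The infimum of the right side over $a>b$ is $\sigma_1\sqrt{2t}+bt+A(t+2)$. Finally $\sigma_1\le\sigma(\Delta)+\|X\|_2$. ■

By Lemma 5, $\|X\|_2\le\|R\|_2\le\sqrt{40}\gamma$ and $Ee^{X/(4\gamma)}\le2e$. Also $-X\le\gamma$. Since $\gamma\ge1/n$, we have $\sqrt{\gamma/n}\le\min\{\gamma,\rho\}$. Lemma 6 with $A=4\gamma$ now proves Theorem 2 (i), because $\sqrt{80}+12+1<22$.

The other two parts need the second-order property described in the introduction.

**Proposition 7** *Let $\gamma\le1$ and $0<\varepsilon\le1$. Suppose that either (a) $\ell$ is the hinge loss, or (b) $\ell$ is as in Theorem 2 (iii) and $\varepsilon\gamma\ge\rho+\omega$. Then*
$$\|\Delta_0-\Delta_\varepsilon\|_p\lesssim\varepsilon\gamma p\qquad\text{for all }p\ge1.$$

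Case (a) is proved below and case (b) in Appendix A. We first show how the proposition is used.

**Proof [of Theorem 2 (ii) and (iii)]** Define $\varepsilon$ by $\varepsilon\gamma=\rho$ in case (ii) and by $\varepsilon\gamma=\rho+\omega$ in case (iii). It suffices to prove

$$\|X\|_p\lesssim\varepsilon\gamma p\qquad\text{for all }p\ge2.\tag{7}$$

Indeed, expanding the exponential then gives $Ee^{|X|/A}\le2$ with $A=C\varepsilon\gamma$, and Lemma 6 applies. If $\varepsilon>1$, then (7) follows from Lemma 5, so assume $\varepsilon\le1$. Let

$$f=\frac{V(\mu_\varepsilon)-V(\mu_0)}{\varepsilon}-\Delta_1 .$$

By (4) the quotient lies between $\Delta_\varepsilon$ and $\Delta_0$, so $0\le R-f\le\Delta_0-\Delta_\varepsilon$. In view of Proposition 7, it remains to show that $\|f-Ef\|_p\lesssim\rho p$.

Apply (5) to both $V(\mu_\varepsilon)$ and $V(\mu_0)$. This gives

$$\Big|f(\mathbf x^{k,y})-f(\mathbf x)-\frac{\phi(y)-\phi(x_k)}n\Big|\le\frac{4\gamma}{\varepsilon n},\qquad\phi=\frac{1-\varepsilon}{\varepsilon}(\ell_{w_\varepsilon}-\ell_{w_0})+(\ell_{w_1}-\ell_{w_0}),$$

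where $\phi$ is computed from the original sample. The quantity $Q$ of Theorem 4 (i) thus satisfies

$$Q\le\frac3n\Big((\mu+\hat\mu)\phi^2+\frac{16\gamma^2}{\varepsilon^2}\Big).\tag{8}$$

Let $U=\sup_{w\in W}|(\mu-\hat\mu)\ell_w|$. Theorem 4 (ii) with $w'=0$ and $d=\lambda^{-1/2}$ gives $\|1+U\|_p\lesssim\sqrt p$, because $\gamma\le1$. Since $\mu_\tau\ell_{w_\tau}\le1$, both $\mu\ell_{w_\tau}$ and $\hat\mu\ell_{w_\tau}$ are at most $1+U$.

The loss is non-negative, so $(\ell_w-\ell_{w'})^2\le c\|w-w'\|(\ell_w+\ell_{w'})$ for $w,w'\in W$. Together with (6) this yields

$$(\mu+\hat\mu)(\ell_{w_\tau}-\ell_{w_0})^2\le4(1+U)\sqrt{\gamma n\tau(\Delta_0-\Delta_\tau)/2}.$$

For $\tau\in\{\varepsilon,1\}$ the $L_{p/2}$-norm of the right side is at most $C\tau\gamma\sqrt n\,p$, by Cauchy–Schwarz, Proposition 7 and Lemma 5. Substitution in (8) gives

$$\|Q\|_{p/2}\lesssim p\,\frac{\gamma}{\varepsilon\sqrt n}+\Big(\frac{\gamma}{\varepsilon\sqrt n}\Big)^2.$$

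Now $\gamma/(\varepsilon\sqrt n)\le\gamma^2/(\rho\sqrt n)=\rho^2\le1$. So $\|Q\|_{p/2}\lesssim p\rho^2$, and Theorem 4 (i) completes the proof. ■

For the hinge loss with $\lambda\ge1/n$ we have $0\le\ell_{w_1}\le1+\sqrt n$ and $\mu\ell_{w_1}\le1$, so $\sigma^2(\Delta_1)\le2n^{-1/2}$. With (7) this gives $\sigma(\Delta)\lesssim n^{-1/6}$, and (3) follows.

**The hinge loss.** Points with margin greater than one have no influence on the solution. This lets us control the empirical process of gradients at the random vector $w_\tau$ as if that vector were fixed.

**Lemma 8** *For the hinge loss and fixed $\tau\in[0,1]$ let*
$$\xi_\tau=\int x\,1\{\langle x,w_\tau\rangle\le1\}\,d(\mu-\hat\mu)(x).$$
*Then $\big\|\,\|\xi_\tau\|\,\big\|_p\lesssim\sqrt{p/n}$ for all $p\ge1$.*

**Proof** For a sequence $\mathbf y$ in $\mathbb B$ of any finite length, let $w(\mathbf y)$ minimize
$$\frac{1-\tau}n\sum_i\ell_w(y_i)+\tau\mu\ell_w+\lambda\|w\|^2,$$
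and let $O(\mathbf y)=\{x:\langle x,w(\mathbf y)\rangle>1\}$. The factor $1/n$ does not change with the length of $\mathbf y$, and $w(\mathbf x)=w_\tau$.

The loss of a point of $O(\mathbf y)$ vanishes in a neighborhood of $w(\mathbf y)$. By convexity, adding or deleting finitely many such points does not change the minimizer. Let $I(\mathbf y)=\{i:y_i\notin O(\mathbf y)\}$. It follows that for every set $I$ of indices

$$I(\mathbf y)=I\iff y_i\notin O(\mathbf y_I)\text{ for all }i\in I\ \text{ and }\ y_i\in O(\mathbf y_I)\text{ for all }i\notin I,\tag{9}$$

and in this case $O(\mathbf y)=O(\mathbf y_I)$.

Put $O=O(\mathbf x)$, $q=\mu(O)$ and $N=n-|I(\mathbf x)|$. By (9), conditionally on $I(\mathbf x)=I$ and on $\mathbf x_I$, the other $N$ points are iid with law $\mu(\cdot\mid O)$. Let $\bar x$ be the mean of this law, with $\bar x=0$ if $q=0$. Then

$$n\xi_\tau=\sum_{i=1}^n(Ex_i-x_i)+\sum_{i\notin I(\mathbf x)}(x_i-\bar x)+(N-nq)\bar x.$$

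Theorem 4 (iii) applies to the first sum, and conditionally to the second. It therefore suffices to show that

$$\Pr\{|N-nq|\ge2j\}\le2e^{-j^2/n}\qquad\text{for all integers }j\ge1.\tag{10}$$

Following Campi and Garatti, we compare different sample sizes. Define measures $\pi_m$ on $[0,1]$ by
$$\pi_m(S)=\mu^m\{\mathbf y:|I(\mathbf y)|=m,\ \mu(O(\mathbf y))\in S\}.$$
By (9), for $\mathbf y\sim\mu^k$ the pair $(|I(\mathbf y)|,\mu(O(\mathbf y)))$ has the probability law
$$P_k(m,dq)=\binom km q^{k-m}\pi_m(dq),\qquad0\le m\le k.$$

Write $N=n-m$. On the set where $m\le n$ and $nq-N\ge2j$,
$$\frac{dP_{n+j}}{dP_n}=\prod_{i=1}^j\frac{(n+i)q}{N+i}\ge\Big(\frac{nq}{nq-j}\Big)^j\ge e^{j^2/n}.$$
On the set where $N-nq\ge2j$ we have $m\le n-j$, and $q>0$ holds $P_n$-almost everywhere. There
$$\frac{dP_{n-j}}{dP_n}=\prod_{i=0}^{j-1}\frac{N-i}{(n-i)q}\ge\Big(\frac{N-j}{N-2j}\Big)^j\ge e^{j^2/n}.$$
Every $P_k$ has total mass one, so each of these two sets has $P_n$-measure at most $e^{-j^2/n}$. This proves (10). ■

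**Proof [of Proposition 7 (a)]** Fix the sample. Since $|\Delta_\tau-\Delta_{\tau'}|\le2\|w_\tau-w_{\tau'}\|$, inequality (6) shows that $\tau\mapsto w_\tau$ is Lipschitz. It therefore has a derivative $\dot w_\tau$ almost everywhere.

For each $x$, the derivative of $\tau\mapsto\langle x,w_\tau\rangle$ vanishes almost everywhere on the set where this function equals one. So $\tau\mapsto\ell_{w_\tau}(x)$ has derivative $-1\{\langle x,w_\tau\rangle\le1\}\langle x,\dot w_\tau\rangle$ almost everywhere. By Fubini's theorem
$$\Delta_\tau-\Delta_{\tau'}=\int_\tau^{\tau'}\langle\xi_s,\dot w_s\rangle\,ds .$$

Divide (6) by $(\tau'-\tau)^2$ and let $\tau'\downarrow\tau$. For almost every $\tau$ we get $2\lambda\|\dot w_\tau\|^2\le\langle\xi_\tau,\dot w_\tau\rangle$, and hence $\|\dot w_\tau\|\le\|\xi_\tau\|/(2\lambda)$. Thus
$$0\le\Delta_0-\Delta_\varepsilon\le\frac1{2\lambda}\int_0^\varepsilon\|\xi_\tau\|^2d\tau .$$
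By Minkowski's inequality and Lemma 8, the right side has $L_p$-norm at most $C\varepsilon p/(\lambda n)$. ■

**Proof [of Theorem 3]** Call a random variable $Y$ *heavy* if there is a number $y>EY+\sqrt{20\sigma^2(Y)}$ with $\Pr\{Y\ge y\}>e^{-10}$. For a standard normal $Z$ the following variables are heavy, because $e^{-10}<5\cdot10^{-5}$.

| $Y$ | $EY\le$ | $\sigma^2(Y)\le$ | $y$ | $\Pr\{Y\ge y\}\ge$ |
|---|---|---|---|---|
| $\min\{Z^2,K\lvert Z\rvert\}$, $4\le K\le\infty$ | $1$ | $3$ | $16$ | $6\cdot10^{-5}$ |
| $\min\{Z_+,8\}$ | $0.4$ | $0.35$ | $3.5$ | $2\cdot10^{-4}$ |
| $\min\{\lvert Z\rvert,4\}$ | $0.8$ | $0.37$ | $4$ | $6\cdot10^{-5}$ |

If the theorem is false, there is a sequence of pairs $(n,\lambda)$, with $n\to\infty$, along which it fails for every $\mu$ with constants $\kappa\to0$. Along a subsequence we will construct laws $\mu$, numbers $m_n$, and scales $s_n$ with $\liminf s_n/r>0$, such that

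- $(\Delta-m_n)/s_n$ converges in distribution to a heavy variable $Y$, and
- $(\Delta-E\Delta)/s_n$ is bounded in $L_4$.

By tightness, $(E\Delta-m_n)/s_n$ is then bounded. Hence $(\Delta-m_n)/s_n$ is bounded in $L_4$, and its mean and variance converge to those of $Y$. For some $\eta>0$ it follows that eventually
$$\Pr\big\{\Delta-E\Delta>\sqrt{20\sigma^2(\Delta)}+\eta s_n\big\}>e^{-10},$$
which is a contradiction.

Let $e_0,e_1,\dots$ be orthonormal, $\theta=\langle w,e_0\rangle$ and $h=\gamma/8$. To *pad* a vector $z\in\operatorname{span}\{e_0,e_1\}$ means to replace it by $z+e_J/2$, with $J$ uniform on $\{2,\dots,n^4+1\}$. With probability tending to one the indices $J$ in the sample are distinct, and we work on this event. Minimizing (1) over the padding coordinates replaces the loss of a padded point by the differentiable convex function
$$\tilde\ell(s)=\min_u\{\ell(s+u)+u^2/(2h)\},\qquad s=\langle z,w\rangle.$$
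The training loss of that point is $\ell(s-h\tilde\ell'(s))$. Padding coordinates absent from the sample vanish at the minimizer, so the expected test loss of the padded vector is $\ell(s)+O(hn^{-3})$.

For part (i) put $M=\rho\sqrt n=(\gamma\sqrt n)^{2/3}$. Along a subsequence, $M$ is bounded or tends to infinity.

*Part (i), $M$ bounded.* Choose a constant $a\in(0,1]$ such that $K_n:=2/(a^2\gamma\sqrt n)\ge4$ along the sequence, and pass to a subsequence with $K_n\to K\in[4,\infty]$. Let $\mu$ be uniform on $\{\pm ae_0\}$. Write $\hat p_\pm$ for the empirical frequencies and $Z_n=\sqrt n(\hat p_+-\hat p_-)$.

For $|a\theta|\le1$ the objective is $1-a\theta Z_n/\sqrt n+\lambda\theta^2$ and the true risk is $1$. Outside this interval the objective increases with $|\theta|$. Hence
$$\Delta=\frac{a^2\gamma}2\min\{Z_n^2,K_n|Z_n|\},$$
and both requirements hold with $m_n=0$ and $s_n=a^2\gamma/2$.

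*Part (i), $M\to\infty$.* Here $M\le n^{1/3}$, $\lambda=M^{-3/2}n^{-1/2}\to0$ and $\rho/\gamma=M^{-1/2}\to0$. Put $b=n^{-1/2}$, $a=1/M+b/2$ and $k=\sqrt{8\lambda}$. Let $\mu$ consist of the following four types of points, with the remaining mass at the origin. For large $n$ they all lie in $\mathbb B$.

| Type | Vector | Probability |
|---|---|---|
| 1 | $-e_0$ | $1/(4M)$ |
| 2 | $ae_0$ | $1/4$ |
| 3 | $ke_1$ | $1/4$ |
| 4 | $k(1-h/2)e_1-be_0$, padded | $1/4$ |

Let $\hat p_i$ be the empirical frequencies. We first fix $\langle w,e_1\rangle=1/k$ and minimize over $\theta$.

For $-1\le\theta\le1/a$ we have $|b\theta|\le\rho=o(h)$. So type 4 has $s=1-h/2-b\theta\in(1-h,1)$. On this interval $\tilde\ell(s)=(1-s)^2/(2h)$ and the training loss is zero. As $b^2/h=8\lambda$, the derivative of the objective for $-1<\theta<1/a$ is

$$\hat p_1-a\hat p_2+b\hat p_4/2+(8\hat p_4+2)\lambda\theta.\tag{11}$$

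The sum of the first three terms has mean zero. Write it as $-Z_n/\sqrt{4Mn}$. Then $Z_n$ is asymptotically standard normal, because $n/M\to\infty$ and the fluctuations of the second and third terms are $O_P(M^{-1}n^{-1/2})$. The root of (11) is $M(Z_n+o_P(1))/8$.

Throughout the interval, (11) is $O_P((Mn)^{-1/2})=o_P(1/M)$. At the two endpoints the derivative jumps by $\hat p_1$ and $a\hat p_2$, which are both of order $1/M$. With probability tending to one, the minimizing $\theta$ is therefore the root of (11) truncated to $[-1,1/a]$. Since $aM\to1$,
$$8\theta/M\to\min\{Z_+,8\}\quad\text{in distribution}.$$

After division by $k$, the optimality condition in the coordinate $e_1$ reads
$$\tfrac14-(1-h/2)\,\hat p_4\,(\tfrac12+b\theta/h)\in[0,\hat p_3].$$
It holds with probability tending to one, since $h\le1/8$. The objective is a differentiable convex function plus convex functions of the separate coordinates. So coordinatewise optimality implies that we have found the minimizer.

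Type 4 contributes $(h/2+b\theta)/4+O(hn^{-3})$ to $\Delta$. Type 1 contributes $O_P(\sqrt{M/n})$, and the remaining points contribute $O_P(n^{-1/2})$. Since $bM=\rho$,
$$\frac{\Delta-h/8}{\rho/32}\to\min\{Z_+,8\}\quad\text{in distribution}.$$

By symmetry and uniqueness of $w_1$, the function $\ell_{w_1}$ is constant on each type. As $\mu\ell_{w_1}\le1$, it is at most $4M$ on the support of $\mu$, so $\|\Delta_1\|_4\lesssim M/\sqrt n=\rho$. Together with (7) this gives $\|\Delta-E\Delta\|_4\lesssim\rho$.

*Part (ii).* Let $\mu$ give equal probability to the padded vectors $\pm be_0$, now with $b=n^{-1/4}/4$. Define $\hat p_\pm$ and $Z_n$ as in the first case. For $|s|\le h$ we have $\tilde\ell'(s)=-\frac12-(-s/h-\frac12)_+$, and the training loss is $1-(s+h/2)_+/2$. In the variable $y=b\theta$, the derivative of the objective for $|y|\le h$ is
$$\frac{4y/h-Z_n/2}{\sqrt n}+\hat p_-\Big(\frac yh-\frac12\Big)_+-\hat p_+\Big(-\frac yh-\frac12\Big)_+ .$$

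Its root satisfies $8|y|/h=\min\{|Z_n|,4\}+o_P(1)$. The empirical risk is then $1-h/4+o_P(h)$, and the true risk is $1+|y|/4+o_P(h)$. Hence
$$\frac{\Delta-h/4}{h/32}\to\min\{|Z|,4\}\quad\text{in distribution}.$$
By symmetry $\ell_{w_1}$ is constant on the support of $\mu$. Thus $\Delta=R$, and Lemma 5 gives the required bound in $L_4$. ■

## Appendix A. Smooth losses

Let $\ell$ be as in Theorem 2 (iii). For $w\in W$ consider the Taylor remainder
$$B_w(x)=\ell_w(x)-\ell_{w_1}(x)-\ell'(\langle x,w_1\rangle)\langle x,w-w_1\rangle .$$
It satisfies $0\le B_w\le b$, where $b:=4\sqrt{\gamma n}$ in this appendix.

For fixed $x$, regard $B_w(x)$ as a function $B(s)$ of $s=\langle x,w\rangle\in T$. This function is convex, has a $\beta$-Lipschitz derivative, and vanishes together with its derivative at $\langle x,w_1\rangle$. Integrating $B'$ from that point gives $B'(s)^2\le2\beta B(s)$. So $\sqrt B$ is $\sqrt{\beta/2}$-Lipschitz, and

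$$(B_w(x)-B_{w'}(x))^2\le\beta\langle x,w-w'\rangle^2\,(B_w(x)+B_{w'}(x)).\tag{12}$$

The following lemma is a two-sided variant of the estimate of Srebro et al. (2010).

**Lemma 9** *Let $d,v>0$ and $t\ge1$. With probability at least $1-2e^{-t}$, every $w\in W$ with $\|w-w_1\|\le d$, $\mu B_w\le v$ and $\hat\mu B_w\le v$ satisfies*
$$|(\mu-\hat\mu)B_w|\lesssim d\sqrt{\frac{\beta v\ln^3(2n)}n}+\sqrt{\frac{bvt}n}.$$

**Proof** Let $\mathbf x'$ be an independent sample with empirical measure $\hat\mu'$. Fix $w$ with $\mu B_w\le v$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|(\mu-\hat\mu')B_w|\le2\sqrt{bv/n}$ and $\hat\mu'B_w\le4v$.

Hence the probability that some $w$ as in the statement has $|(\mu-\hat\mu)B_w|>y+2\sqrt{bv/n}$ is at most
$$2\Pr\Big\{\sup_{w\in\mathcal K}|(\hat\mu'-\hat\mu)B_w|>y\Big\},$$
where
$$\mathcal K=\{w\in W:\|w-w_1\|\le d,\ (\hat\mu+\hat\mu')B_w\le5v\}.$$
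The set $\mathcal K$ is unchanged when $x_i$ and $x_i'$ are exchanged. We may therefore replace the supremum by
$$S=\sup_{w\in\mathcal K}\Big|\frac1n\sum_i\epsilon_iz_i(w)\Big|,\qquad z_i(w)=B_w(x_i')-B_w(x_i),$$
with independent random signs $\epsilon_i$, and condition on both samples.

Let $|u|_\infty$ be the maximum of $|\langle x,u\rangle|$ over the $2n$ sample points. By (12), for $w,w'\in\mathcal K$,
$$\sum_i(z_i(w)-z_i(w'))^2\le20\beta nv\,|w-w'|_\infty^2,\qquad\sum_iz_i(w)^2\le5bnv.$$

By the dual Sudakov inequality (Ledoux and Talagrand (1991), Section 3.3), a Hilbert ball of radius $d$ has an $\eta$-cover in $|\cdot|_\infty$ whose cardinality has logarithm at most $C(d/\eta)^2\ln(2n)$. We have $w_1\in\mathcal K$ and $z_i(w_1)=0$. Dudley's entropy bound, with the chain stopped at $\eta=d/\sqrt n$, thus gives
$$E_\epsilon S\lesssim\sqrt{\beta v}\,\frac d{\sqrt n}+\sqrt{\frac{\beta v}n}\int_{d/\sqrt n}^{2d}\frac{d\sqrt{\ln(2n)}}{\eta}\,\mathrm d\eta\lesssim d\sqrt{\frac{\beta v\ln^3(2n)}n}.$$

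Finally, $S$ is a convex function of the signs with Euclidean Lipschitz constant at most $\sqrt{5bv/n}$. By Talagrand's concentration inequality for convex Lipschitz functions (see Boucheron et al. (2013)), $S\le E_\epsilon S+C\sqrt{bvt/n}$ with probability at least $1-e^{-t}$. ■

**Proof [of Proposition 7 (b)]** Let $\zeta=\int\ell'(\langle x,w_1\rangle)\,x\,d(\mu-\hat\mu)(x)$, so that

$$\Delta_\tau-\Delta_1=(\mu-\hat\mu)B_{w_\tau}+\langle\zeta,w_\tau-w_1\rangle.\tag{13}$$

Since $\nabla F_\mu(w_1)=0$ and $F_{\mu_\tau}(w_\tau)\le F_{\mu_\tau}(w_1)$,
$$\mu B_{w_\tau}\le F_\mu(w_\tau)-F_\mu(w_1)\le(1-\tau)(\Delta_\tau-\Delta_1)\le\Delta_\tau-\Delta_1\le R.$$
With (13) this also gives $\hat\mu B_{w_\tau}\le\|\zeta\|\,\|w_\tau-w_1\|$. By (6), $\|w_\tau-w_1\|^2\le R/(2\lambda)$.

Let $t\ge1$. By Lemma 5 and Theorem 4 (iii), with probability at least $1-2e^{-t}$ we have $R\le6\gamma t$ and $\|\zeta\|\lesssim c\sqrt{t/n}$. On this event every $w_\tau$ satisfies the conditions of Lemma 9 with $d=\sqrt{3\gamma t/\lambda}$ and $v=C\gamma t$. So, with probability at least $1-4e^{-t}$, we have in addition
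$$\sup_\tau|(\mu-\hat\mu)B_{w_\tau}|\lesssim(\omega+\gamma^{3/4}n^{-1/4})\,t\le(\omega+\rho)\,t\le\varepsilon\gamma t .$$

Put $D=\Delta_0-\Delta_\varepsilon$. Then (13) and (6) yield
$$D\le C\varepsilon\gamma t+\|\zeta\|\sqrt{\frac{\varepsilon D}{2\lambda}}\le C\varepsilon\gamma t+\frac D2+\frac{\varepsilon\|\zeta\|^2}{4\lambda}.$$
Thus $0\le D\lesssim\varepsilon\gamma t$ with probability at least $1-4e^{-t}$, for every $t\ge1$. Integrating this tail bound gives the claim. ■

## Appendix B. Table of notation

| Symbol | Description | Section |
|---|---|---|
| $\mathbb B$, $W$ | balls of radius $1$ and $\lambda^{-1/2}$ in $H$ | 1, 2 |
| $T$ | interval containing all margins | 1 |
| $c$, $\beta$ | Lipschitz constants of $\ell$ and $\ell'$ on $T$ | 1 |
| $\Delta$, $\sigma^2(\Delta)$ | generalization error and its variance | 1 |
| $\gamma$ | uniform stability $c^2/(\lambda n)$ | 1 |
| $\rho$ | $\gamma^{2/3}n^{-1/6}$ | 1 |
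| $\omega$ | additional remainder for smooth losses | 1 |
| $F_\nu$, $V(\nu)$, $g_\nu$ | regularized risk, its minimum and its minimizer | 2 |
| $\hat\mu$, $\mu_\tau$ | empirical measure and its interpolation with $\mu$ | 2 |
| $w_\tau$, $\Delta_\tau$ | minimizer for $\mu_\tau$ and its generalization error | 2 |
| $R$, $X$ | $\Delta_0-\Delta_1$ and $R-ER$ | 2 |
| $\xi_\tau$, $\zeta$ | empirical processes of gradients | 2, A |
| $B_w$ | Taylor remainder of the loss at $w_1$ | A |
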